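\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\vol}{\operatorname{vol}}

\title{How many features does a decision need?\\ Sharp widths for the misspecification gap in contextual optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual linear optimization over a polytope, with costs predicted from a linear hypothesis set. Bennouna, Zhang, Amin and Ozdaglar measure the misspecification of such a set by the regret of its best element. We ask how small this gap can be made by choosing $m$ features before seeing the costs. For $s$-smooth costs with margin exponent $\alpha$ and contexts that fill a $k$-dimensional cube, the answer has exact order $m^{-s(1+\alpha)/(k-\min(1,s\alpha))}$, apart from a logarithmic correction on one critical curve, which we also determine. Least squares cannot do better than $m^{-s(1+\alpha)/k}$, whichever features it uses. In the generic case $\alpha=1\le s$, training for decisions is therefore worth exactly one dimension of context. An explicit linear hypothesis set attains the optimal order, and no nonlinear set of the same VC dimension improves on it. The main geometric step is a sharp covering bound for the set of contexts at which two decisions tie.
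\end{abstract}

\section{Introduction}
\subsection{Problem overview}
A decision maker observes a context $x\in X=[0,1]^k$, picks $w$ in a polytope $W\subset\R^d$, and pays $y^\top w$. Here $(x,y)\sim P$ and $\norm y\le1$. We write $\mu$ for the law of $x$, $c(x)=\E(y\mid x)$ for the mean cost, and $W^\star(u)=\arg\min_{w\in W}u^\top w$. A cost predictor $\hat c:X\to\R^d$ has regret
\[
R_P(\hat c)=\E\Big(\max_{w\in W^\star(\hat c(x))}c(x)^\top w-\min_{w\in W}c(x)^\top w\Big).
\]
\citet{BZAO} argue that a hypothesis set $\mathcal H$ should be judged by its \emph{misspecification gap}
\[
\gamma_{\rm miss}(\mathcal H;P)=\inf_{\hat c\in\mathcal H}R_P(\hat c),
\]
rather than by its distance to $c$, because rescaling a prediction does not change the decision.\footnote{Their benchmark uses the realized cost and ours uses its conditional mean. The two agree when $y=c(x)$, as in all our lower bounds.} They design a surrogate, the CILO loss, aimed at the best element of a linear hypothesis set $\{x\mapsto\Phi(x)\theta:\theta\in\R^m\}$. In their experiments, they vary the gap by deleting features.

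The feature map $\Phi$ is itself chosen by the decision maker. How small a gap can $m$ features guarantee? And are the best features for deciding any more efficient than the best features for predicting?

\subsection{Our focus and contributions}
Integrated Learning and Optimization (ILO) selects a predictor by its decisions, whereas Sequential Learning and Optimization (SLO) selects it by regression. They are usually compared on a common hypothesis set, which leaves open whether better features would remove the advantage of ILO. We give each approach its own best features and determine the exact order of both worst-case regrets (Theorem \ref{main}). For twice differentiable costs, margin exponent $1$ and uniform contexts in a square, the orders are $m^{-4}$ for ILO and $m^{-2}$ for SLO.

The difference arises because a prediction can be rescaled by a different positive factor at every context. The following example shows the effect on a finite set.

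\begin{Example}\label{toy}
Take $M$ contexts $t=1,\dots,M$ and $W=[0,1]$. Suppose that all costs are nonzero and at most one is negative. The predictors $(t-t_0)^2-\frac12$, $0\le t_0\le M$, realize every optimal policy, so the three features $1,t,t^2$ give a zero gap.

Now take any $m<M$ linear statistics of the costs. They all vanish on some vector $b$ with $\norm b_\infty=|b(t_0)|=1$. The two cost functions $2\cdot\mathbf 1_{t\ne t_0}\pm b(t)$ have the same statistics and require opposite decisions at $t_0$. Hence least squares needs $M$ features.
\end{Example}

With continuous contexts, the role of $t_0$ is played by the set on which two decisions tie. Its location is unknown, and it may be singular or have infinitely many components. We bound its covering numbers sharply, using only smoothness and the margin condition (Theorem \ref{cover}). We then build one linear hypothesis set whose dimension is of the order of this bound and which can resolve the tie set wherever it lies (Theorem \ref{upper}). For noiseless costs, the convex SPO+ loss finds a predictor of optimal order in this set. For noisy costs, we give a generalization bound (Theorem \ref{gen}).

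\subsection{Quantifying the best achievable misspecification}
Population least squares depends on the costs only through the $m$ numbers $\E(\Phi(x)^\top c(x))$. The same is true of its ridge and lasso variants. We allow any use of such numbers.

\begin{Definition}
A \emph{sequential rule with $m$ features} specifies, for each $\mu$, a linear map $M_\mu:C(X,\R^d)\to\R^m$ and an arbitrary map $D_\mu$ from $\R^m$ to measurable predictors. The \emph{decision widths} of a class $\mathcal P$ of distributions with continuous mean costs are
\[
\Gamma^{\rm ILO}_m=\inf_{\dim\mathcal H\le m}\ \sup_{P\in\mathcal P}\gamma_{\rm miss}(\mathcal H;P),
\qquad
\Gamma^{\rm SLO}_m=\inf_{M,D}\ \sup_{P\in\mathcal P}R_P\big(D_\mu(M_\mu c)\big),
\]
where $\mathcal H$ ranges over linear spaces of measurable predictors.
\end{Definition}

The first quantity is the Kolmogorov width with the misspecification gap in place of a norm. Both quantities describe the limit of infinite data, with features that do not depend on the costs.

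\subsection{Previous approaches to approximating optimal decisions}
\paragraph{Integrated versus sequential learning.}
\citet{EG} introduce the SPO+ loss. \citet{HKM} show that SLO can have faster sampling rates than ILO for a well-specified hypothesis set, and \citet{ELZZ} show that the ranking can reverse under misspecification. \citet{HG} and \citet{BZAO} target the best element of a misspecified set. These comparisons take the hypothesis set as given. \citet{YAO} compress the cost vector, whereas we study the dependence on the context.

\paragraph{Approximation rates in classification.}
Under H\"older smoothness and a margin condition, the best approximation rate we know of is $m^{-s(1+\alpha)/k}$. It comes from approximating the regression function; see \citet{AT} and \citet[Proposition 4.1]{BCDD}. The latter paper extends it to Besov classes using adaptive trees. That rate needs no lower bound on $\mu$. Our improvement does, and necessarily so (Remark \ref{needed}). Exponents involving $k-1$ are known for nonlinear models when the decision boundary is \emph{assumed} to be regular \citep{SN,PV}. Without such an assumption, active learning analyses count $O(h^{\alpha\min(1,s)-k})$ ambiguous cells of side $h$ \citep{LCK}. Theorem \ref{cover} gives a polynomially smaller count for the tie set whenever $s>1>\alpha$.

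\paragraph{Linear representations and zero sets.}
The width $\Gamma^{\rm ILO}_m$ is a cost-sensitive relative of dimension complexity \citep{BES,KMS}. The polynomial trick in Example \ref{toy} is classical \citep{AFR}, as is the use of geometric weights to encode a decision list. \citet{BF} bound the volume near the zeros of one smooth function that does not vanish to high order. We prove a version of their bound for balls of unequal radii. We combine it with the local scale of \citet{FP} to handle several competing functions, each of which may vanish to any order.

\medskip
Section \ref{sec2} states the main theorem and defines our hypothesis set. Section \ref{sec3} presents the steps of the proof and the generalization bound, and Section \ref{sec4} concludes. Longer proofs are in the appendix.

\section{Our approach}\label{sec2}
\subsection{The widths under generic assumptions}
Fix $k\ge2$, a polytope $W$ with at least two vertices, and $s>0$. Put $q=\lceil s\rceil-1$. The norm $\norm\cdot_{C^s}$ is the largest of the sup norms of the partial derivatives of order at most $q$ and the $(s-q)$-H\"older constants of those of order $q$. Let $\Delta(x)$ be the difference between the second smallest and the smallest of the values $c(x)^\top v$ over the vertices $v$, counted with multiplicity.

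\begin{Assumption}\label{smooth}
The mean cost extends to a function on $\R^k$ with $\norm c_{C^s}\le1$.
\end{Assumption}
\begin{Assumption}\label{margin}
For all $t>0$, $\mu(\Delta\le t)\le At^\alpha$.
\end{Assumption}
\begin{Assumption}\label{fill}
On $X$, $\mu\ge\frac12\vol$, where $\vol$ is Lebesgue measure.
\end{Assumption}

Assumption \ref{margin} is the condition of \citet{HKM}, together with almost sure uniqueness of the optimal decision. Let $\mathcal P$ be the class of distributions satisfying the three assumptions. We take $A$ larger than a constant depending on $W,k,s,\alpha$, and we take
\[
0<\alpha\le\max(1,1/s).
\]
Constants $C$, and those implicit in $\gtrsim$ and $\asymp$, depend only on $W,k,s,\alpha,A$.

\begin{Remark}
Larger values of $\alpha$ give a trivial problem. Suppose that two different vertices are uniquely optimal on two open balls in $X$. Every segment joining the balls contains a zero of $\Delta$, and $\Delta$ is $\min(1,s)$-H\"older. Fubini's theorem then bounds $\vol(\Delta\le t)$ below by a multiple of $t^{\max(1,1/s)}$ as $t\to0$. For larger $\alpha$, a single vertex must therefore be optimal almost surely.
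\end{Remark}

\begin{Theorem}\label{main}
As $m\to\infty$,
\[
\Gamma^{\rm SLO}_m\asymp m^{-\frac{s(1+\alpha)}{k}},
\qquad
\Gamma^{\rm ILO}_m\asymp
\begin{cases}
m^{-\frac{s(1+\alpha)}{k-s\alpha}}&\text{in case (A): } s\alpha<1\text{ or }s\le1,\\[2pt]
m^{-\frac{s(1+\alpha)}{k-1}}&\text{in case (B): } s\alpha>1,\\[2pt]
(m/\log m)^{-\frac{s(1+\alpha)}{k-1}}&\text{in case (C): } s\alpha=1<s.
\end{cases}
\]
The same orders hold if $\mathcal P$ is restricted to noiseless costs. In case (A), and whenever $\alpha=1$, they also hold if $\mathcal P$ is restricted to uniform contexts.
\end{Theorem}

It is convenient to describe the three cases by one function,
\[
N(h)=h^{s\alpha-k}\ \text{ in (A)},\qquad N(h)=h^{1-k}\ \text{ in (B)},\qquad N(h)=h^{1-k}\log(e/h)\ \text{ in (C)}.
\]
The theorem says that regret of order $h^{s(1+\alpha)}$ costs of order $N(h)$ features for ILO, and of order $h^{-k}$ features for SLO.

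\subsection{Introducing our hypothesis set}
Let $\mathcal D_j$ be the partition of $X$ into dyadic cubes of side $2^{-j}$. Give these cubes distinct labels in $[0,1]$, and let $t_j(x)$ be the label of the cube containing $x$. Set $K_j=\min(2^{jk},\lceil C_1N(2^{-j})\rceil)$ for a sufficiently large constant $C_1$.

\begin{Definition}
Let $E_j$ be the space of polynomials in $t_j(x)$ of degree less than $K_j$. For $h=2^{-J}$, $J\ge1$, the hypothesis set $\mathcal H_h$ consists of the predictors whose coordinates all lie in
\[
E_0+\dots+E_J+\operatorname{span}\{x^\nu g(x):g\in E_J,\ |\nu|\le q\}.
\]
\end{Definition}

Since $N(h/2)\ge2N(h)$, we have $\dim\mathcal H_h\le CN(h)$. By Lagrange interpolation, there is a finite $\lambda\ge1$, depending on $J$, with the following property for all $j\le J$:
\begin{equation}\label{ext}
\parbox{0.85\textwidth}{any values in $[-1,1]$, prescribed on at most $K_j$ cubes of $\mathcal D_j$, are taken by some $g\in E_j$ with $\norm g_\infty\le\lambda$.}
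\end{equation}
This is the only property of $E_j$ that our approximation argument uses.

\section{Technical approach}\label{sec3}
Three points have to be established. First, only $O(N(h))$ cubes of side $h$ need an accurate prediction. Second, the uncontrolled values that \eqref{ext} produces on the other cubes do no harm. Third, neither approach can succeed with fewer features. We treat these in turn, and then consider finite samples.

\subsection{The size of the tie set}
Let $Z=\{x\in X:\Delta(x)=0\}$. Call a dyadic cube \emph{undecided} if its closure meets $Z$, and \emph{decided} otherwise. By connectedness, a single vertex $v(Q)$ is the unique optimum throughout a decided cube $Q$.

\begin{Theorem}\label{cover}
For every $P\in\mathcal P$ and $j\ge0$, at most $CN(2^{-j})$ cubes of $\mathcal D_j$ are undecided.
\end{Theorem}

The proof is in Appendix \ref{pcover}. One difficulty is that Assumption \ref{margin} says nothing about the cost difference of two vertices where a third vertex is much better than both. The problem therefore does not reduce to the zero sets of these differences taken one at a time.

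\subsection{Representing good decisions}
Let $w(u)$ be the first vertex of $W^\star(u)$ in a fixed order. The SPO+ loss of \citet{EG} is
\[
\ell_{\rm SPO+}(u,c)=\max_{w\in W}(2u-c)^\top(w(c)-w).
\]
Restricting the maximum to $W^\star(u)$ shows that this loss dominates the regret of $u$. For each vertex $w\ne w(c(x))$, we have $c(x)^\top(w(c(x))-w)\le-\Delta(x)$. Hence
\begin{equation}\label{plug}
\ell_{\rm SPO+}(u,c(x))\le\big(C\norm{u-c(x)}-\Delta(x)\big)_+.
\end{equation}

\begin{Theorem}\label{upper}
For every $P\in\mathcal P$, some $\hat c\in\mathcal H_h$ satisfies
\begin{equation}\label{pointwise}
\ell_{\rm SPO+}(\hat c(x),c(x))\le(Ch^s-\Delta(x))_+\qquad\text{for all }x\in X.
\end{equation}
Consequently, $\gamma_{\rm miss}(\mathcal H_h;P)\le\E\,\ell_{\rm SPO+}(\hat c(x),c(x))\le Ch^{s(1+\alpha)}$.
\end{Theorem}
\begin{proof}
For each vertex $v$, fix $u_v$ such that $u_v^\top(w-v)\ge1$ for all other vertices $w$. Let $S_0=\{X\}$, and let $S_j$ consist of the cubes of $\mathcal D_j$ whose parent is undecided. Every undecided cube of $\mathcal D_j$ is in $S_j$. By Theorem \ref{cover}, $|S_j|\le K_j$ if $C_1$ is large enough.

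By \eqref{ext}, there is $g_j\in E_j^d$ that equals $u_{v(Q)}$ on each decided $Q\in S_j$ and vanishes on each undecided $Q\in S_j$. Applying \eqref{ext} to each monomial coefficient, we also find $g\in\mathcal H_h$ that equals, on each undecided $Q\in\mathcal D_J$, the degree $q$ Taylor polynomial of $c$ at the center of $Q$. All these functions are bounded by $C\lambda$. For $\Lambda\ge2$, put
\[
\hat c=g+\sum_{j=0}^J\Lambda^{J+1-j}g_j.
\]

Suppose that $x$ lies in an undecided cube of $\mathcal D_J$. All ancestors of this cube are undecided, so $\hat c(x)=g(x)$ and $\norm{\hat c(x)-c(x)}\le Ch^s$. Then \eqref{plug} gives \eqref{pointwise}.

Otherwise, let $j$ be the first level at which the cube $Q$ containing $x$ is decided. Then $Q\in S_j$, and $g_i(x)=0$ for $i<j$. Therefore
\[
2\hat c(x)-c(x)=2\Lambda^{J+1-j}(u_{v(Q)}+\zeta),\qquad\norm\zeta\le C\lambda/\Lambda.
\]
Take $\Lambda$ to be a large constant multiple of $\lambda$. Then $v(Q)=w(c(x))$ is optimal for $2\hat c(x)-c(x)$, so the loss at $x$ is zero. The last claim follows by integrating \eqref{pointwise} and using Assumption \ref{margin}.
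\end{proof}

In particular, for noiseless costs, minimizing the expected SPO+ loss over $\mathcal H_h$ to within $h^{s(1+\alpha)}$ gives regret of optimal order. The coefficients used above can be very large. A logarithmic factor in the dimension removes the need for high precision.

\begin{Proposition}\label{stable}
There is a linear hypothesis set with at most $CN(h)\log(1/h)$ features, each bounded by $1$, in which \eqref{pointwise} can be achieved for every $P\in\mathcal P$ with coefficients of $O(\log(1/h))$ bits each.
\end{Proposition}

The proof, in Appendix \ref{pstable}, uses compressed sensing matrices. The resulting features resemble the multiresolution hash encodings of \citet{MESK}, but they enter the predictor linearly.

\subsection{Matching lower bounds}
\begin{Theorem}\label{lower}
There are a constant $C_2$ and two vertices $v,w$ such that the following hold for all sufficiently small dyadic $h$ and all $m\ge1$.
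\begin{enumerate}
\item Let $\mathcal H$ be any set of predictors, linear or not, for which the sets $\{x:\hat c(x)^\top(v-w)>0\}$ have VC dimension at most $m$. If $N(h)\ge C_2m$, then $\gamma_{\rm miss}(\mathcal H;P)\gtrsim h^{s(1+\alpha)}$ for some $P\in\mathcal P$.
\item If $h^{-k}\ge2m$, every sequential rule with $m$ features has regret $\gtrsim h^{s(1+\alpha)}$ for some $P\in\mathcal P$.
\end{enumerate}
These distributions are noiseless. They have uniform contexts in case (A) and when $\alpha=1$.
\end{Theorem}

The proof is in Appendix \ref{plower}. We can now combine our results.

\begin{proof}[Proof of Theorem \ref{main}]
The positivity sets of an $m$-dimensional space of functions have VC dimension at most $m$. Since $N(h/2)\asymp N(h)$, we may apply each of Theorems \ref{upper} and \ref{lower}(1) with a dyadic $h$ satisfying $N(h)\asymp m$. This gives the order of $\Gamma_m^{\rm ILO}$.

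Theorem \ref{lower}(2) bounds $\Gamma_m^{\rm SLO}$ from below. For the upper bound, project $c$ in $L^2(\vol)$ onto the piecewise polynomials of degree $q$ on cubes of side $h$. This uses $Ch^{-k}$ linear statistics. On each cube, the projection reproduces polynomials and has bounded norm on $L^\infty$, so its uniform error is at most $Ch^s$. By \eqref{plug}, its regret is at most $Ch^{s(1+\alpha)}$.
\end{proof}

\subsection{Generalization performance}
Given $n\ge16$ independent samples, let $\hat c_n$ minimize the empirical decision cost $\sum_iy_i^\top w(\hat c(x_i))$ over $\mathcal H_h$. This is the problem at which the CILO loss is aimed. It is NP-hard for general linear hypothesis sets \citep{EG,BCMS}, and we make no claim about running time.

\begin{Theorem}\label{gen}
For every $P\in\mathcal P$, with probability at least $1-1/n$,
\[
\int c(x)^\top\big(w(\hat c_n(x))-w(c(x))\big)\,d\mu(x)\le Ch^{s(1+\alpha)}+C\Big(\frac{N(h)\log n}n\Big)^{\frac{1+\alpha}{2+\alpha}}.
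\]
In case (A), the choice $h\asymp(\log n/n)^{1/(2s+k)}$ gives the bound $C(\log n/n)^{s(1+\alpha)/(2s+k)}$.
\end{Theorem}

The proof is in Appendix \ref{pgen}. The last exponent is the one obtained for local polynomial SLO by \citet{AT} and \citet{HKM}. With the usual $h^{-k}$ features, the same argument gives only $s(1+\alpha)/((2+\alpha)s+k)$. In case (A), the choice of features thus closes the gap between these two exponents.

\section{Conclusion}\label{sec4}
We determined how fast the misspecification gap can decrease with the number of features. A fixed linear hypothesis set achieves the best order available to any model of the same VC dimension, and least squares needs polynomially more features to match it. Two questions remain open. The first is the exact width when contexts are required to be uniform and $1/s\le\alpha<1$. Our upper bounds apply there, but our ILO lower bounds use nonuniform contexts. The second is whether a convex loss can attain the ILO width from noisy costs.

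\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{cover}}\label{pcover}
Let $h=2^{-j}$. If $s\le1$, then $\Delta\le Ch^s$ on each undecided cube. By Assumptions \ref{margin} and \ref{fill}, these cubes have total volume at most $Ch^{s\alpha}$, which proves the theorem.

From now on $s>1$, and all balls are closed. For $f\in C^s(\R^k)$, define the local scale
\[
\rho_f(x)=\max_{|\nu|\le q}|\partial^\nu f(x)|^{1/(s-|\nu|)}.
\]

\begin{Lemma}\label{pack}
There are constants $\varepsilon,C>0$ with the following property. Let $\norm f_{C^s}\le\operatorname{diam}W$ and $\rho=\rho_f(x_0)>0$. If $B_i=B(z_i,r_i)$ are disjoint balls contained in $B(x_0,\varepsilon\rho)$ and $f(z_i)=0$ for all $i$, then $\sum_ir_i^{k-1}\le C\rho^{k-1}$.
\end{Lemma}
\begin{proof}
\textbf{Step 1: choosing directions.} Replace $f$ by $g(x)=\rho^{-s}f(x_0+\rho x)$, and rescale the balls accordingly. Then $\max_{|\nu|\le q}|\partial^\nu g(0)|=1$, and the H\"older constants of the derivatives of order $q$ are unchanged. Thus $g$ has bounded $C^s$ norm on $B(0,1)$. Let $p$ be the order of a derivative attaining the maximum. If $p=0$, then $g$ has no zero in $B(0,\varepsilon)$ for small $\varepsilon$, and there is nothing to prove.

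Suppose that $p\ge1$, and write $\partial_e=e^\top\nabla$. The homogeneous polynomial $e\mapsto\partial_e^pg(0)$ has bounded coefficients, one of which has absolute value at least $1$. Hence there are a unit vector $e_0$ and constants $a,\tau,\varepsilon_0\in(0,1)$, with the constants independent of $g$, such that every $e$ in the grid $\mathcal E=e_0+\tau\{0,\dots,q\}^k$ satisfies
\[
\tfrac12\le\norm e\le2,\qquad|\partial_e^pg|\ge a\ \text{ on }U=B(0,\varepsilon_0).
\]
By Rolle's theorem, the compact set $Z_e=\{x\in U:g(x)\,\partial_eg(x)=0\}$ meets each line parallel to $e$ in at most $2p-1$ points.

\textbf{Step 2: every zero is detected along these directions.} We claim that there are constants $H\ge1$ and $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, $g(z)=0$, $B(z,3\delta)\subset U$ and $\norm{x-z}\le\delta/H$, then the segment $x+[-\delta,\delta]e$ meets $Z_e$ for some $e\in\mathcal E$.

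Suppose not. All these segments lie in $B(z,3\delta)$. On each of them $|g|$ is monotone, so $|g|\le|g(x)|$ on one half of the segment. The degree $q$ Taylor polynomial of $t\mapsto g(x+te)$ is therefore bounded by $|g(x)|+C\delta^s$ on $[0,\delta]$ or on $[-\delta,0]$. Equivalence of norms on polynomials gives
\[
\delta^n|\partial_e^ng(x)|\le C(|g(x)|+\delta^s)\qquad(n\le q,\ e\in\mathcal E).
\]
For $n=p<s$, the left side is at least $a\delta^p$. For small $\delta_0$, this forces $|g(x)|\ge\delta^s$. Lagrange interpolation on $\mathcal E$ now bounds the coefficients of each polynomial $e\mapsto\partial_e^ng(x)$, and gives
\[
\delta^{|\nu|}|\partial^\nu g(x)|\le C|g(x)|\qquad(|\nu|\le q).
\]
Taylor's formula yields $|g(z)-g(x)|\le C|g(x)|/H$, with $C$ independent of $H$. For $H>C$, this contradicts $g(z)=0\ne g(x)$.

\textbf{Step 3: summing.} Take $\varepsilon\le\min(\varepsilon_0,\delta_0)$, and apply Step 2 with $z=z_i$ and $\delta=r_i/3$. Every point of $B(z_i,r_i/(3H))$ lies on a line parallel to some $e\in\mathcal E$ that meets $Z_e\cap B_i$. Let $\pi_e$ be the orthogonal projection onto $e^\perp$. By Fubini's theorem,
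\[
r_i^{k-1}\le C\sum_{e\in\mathcal E}\vol_{k-1}\big(\pi_e(Z_e\cap B_i)\big).
\]
The balls are disjoint, so each point of $\pi_e(U)$ belongs to at most $2p-1$ of the sets $\pi_e(Z_e\cap B_i)$. Summing over $i$ and undoing the scaling proves the lemma.
\end{proof}

We return to the theorem. Let $\mathcal F$ be the set of functions $c^\top(v-w)$, where $v\ne w$ are vertices. Choose a constant $L\ge3/\varepsilon$ such that $\rho_f\le L$ everywhere for all $f\in\mathcal F$.

We consider balls $B(z,r)$ with $z\in Z$ and $h\le r\le1$, and give such a ball the \emph{weight} $r^{k-1}$. A function $f\in\mathcal F$ is \emph{large} on this ball if $\rho_f(z)>Lr$. The \emph{rank} of the ball is the number of large functions. The ball is \emph{terminal} if no large function has a zero in $B(z,r/2)$.

\paragraph{Terminal balls.} Let $B(z,r)$ be terminal, and let $x\in B(z,r/2)\cap X$. Choose a vertex $w$ that is optimal at $x$. Since $z\in Z$, some vertex $v\ne w$ is optimal at $z$. The function $f=c^\top(v-w)$ satisfies
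\[
f(x)\ge\Delta(x)\ge0\ge f(z).
\]
It therefore has a zero in $B(z,r/2)$, so it is not large. Taylor's formula at $z$ gives $\Delta(x)\le f(x)\le Cr^s$.

We also have $\vol(B(z,r/2)\cap X)\gtrsim r^k$ and $\vol(\Delta\le t)\le2At^\alpha$. A disjoint family thus contains at most $C2^{-i(s\alpha-k)}$ terminal balls with radius in $(2^{-i-1},2^{-i}]$. The total weight of its terminal balls is at most
\[
T=C\sum_{i=0}^j2^{-i(s\alpha-1)}\le Ch^{k-1}N(h).
\]

\paragraph{Induction on the rank.} Let $\Sigma_n$ be the supremum of the total weights of disjoint families of balls of rank at most $n$. These families are finite because the radii are at least $h$. Balls of rank zero are terminal, so $\Sigma_0\le T$.

Take such a family with $n\ge1$. Assign each nonterminal ball $B(z,r)$ to a large function $f$ that has a zero in $B(z,r/2)$. Fix $f$, and enlarge each ball assigned to it to $B(z,\rho_f(z)/L)$. The new radius lies in $[h,1]$. The new rank is at most $n-1$, because $f$ is no longer large and no other function becomes large.

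By Vitali's covering lemma, there is a disjoint subfamily of the enlarged balls such that every enlarged ball lies in the triple of one of its members. This subfamily has weight at most $\Sigma_{n-1}$. The triple of a member with center $z'$ lies in $B(z',\varepsilon\rho_f(z'))$.

Each original ball $B(z,r)$ assigned to $f$ contains a ball of radius $r/2$ centered at a zero of $f$, and these smaller balls are disjoint. Applying Lemma \ref{pack} inside each triple, we find that the original balls assigned to $f$ have total weight at most $C\Sigma_{n-1}$. Consequently,
\[
\Sigma_n\le T+C|\mathcal F|\,\Sigma_{n-1},\qquad\text{and so}\qquad\Sigma_{|\mathcal F|}\le CT.
\]

A maximal disjoint family of balls of radius $h$ centered in $Z$ therefore has at most $CTh^{1-k}\le CN(h)$ members. Their doubles cover $Z$, and each double meets a bounded number of closed dyadic cubes of side $h$. \qed

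\subsection{Proof of Proposition \ref{stable}}\label{pstable}
We use the following consequence of Theorems 6.13 and 9.2 of \citet{FR}. For $1\le K\le M$, there is a matrix $\Xi\in\{-1,1\}^{n\times M}$ with $n\le CK\log(eM)$ such that
\[
\norm{z_S}_1\le\norm{z_{S^c}}_1+C\norm{\Xi z}_2\qquad\text{for all }z\in\R^M\text{ and }|S|\le K.
\]
Let $a$ be supported on $S$ with $\norm a_\infty\le1$. The right side bounds $a^\top z$ for every $z$. Since the right side is a support function, it follows that $a=b+\Xi^\top\theta$, where $b$ is supported on $S^c$, $\norm b_\infty\le1$ and $\norm\theta_2\le C$. Thus $\Xi^\top\theta$ equals $a$ on $S$ and is bounded by $1$ elsewhere.

Take $K=K_j$ and $M=2^{jk}$, and replace $E_j$ by the span of the rows of $\Xi$. Property \eqref{ext} now holds with $\lambda=1$ and bounded coefficients. In the proof of Theorem \ref{upper}, $\Lambda$ is then a constant, and all coefficients are at most $C\Lambda^{J+1}\le h^{-C}$ in absolute value. If there are $m$ features, rounding the coefficients to a dyadic grid of mesh about $h^s/m$ changes $\hat c$ by $O(h^s)$ at each point. Both cases of that proof absorb this error. \qed

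\subsection{Proof of Theorem \ref{lower}}\label{plower}
The two final arguments, counting sign patterns and finding a large vector in a kernel, are standard in the theory of widths \citep{MR,Pin}. The main task is to build sufficiently rich families that satisfy the margin condition at every scale.

\paragraph{Step 1: reduction to one function.} Fix an edge $[v,w]$ of $W$ and a vector $c_0$ with $\norm{c_0}\le\frac12$ and $W^\star(c_0)=[v,w]$. We will construct pairs $(f,\mu)$ satisfying
\begin{equation}\label{adm}
\norm f_{C^s([-1,2]^k)}\le C,\qquad\mu\ge\tfrac12\vol,\qquad\mu(|f|\le t)\le Ct^\alpha\quad(0<t\le1),
\end{equation}
with $C$ independent of $h$ and $A$. Let $\chi$ be a fixed smooth cutoff that equals $1$ on $X$ and is supported in $(-1,2)^k$. Set
\[
y=c(x)=c_0+\kappa\chi(x)f(x)\frac{v-w}{\norm{v-w}^2}.
\]
For a small constant $\kappa>0$, Assumption \ref{smooth} holds and $v,w$ are the two best vertices everywhere. Then $\Delta=\kappa|f|$, so $P\in\mathcal P$ when $A$ is large enough. The unique optimum is $w$ where $f>0$, and $v$ where $f<0$. With the convention $\operatorname{sign}0=-1$, it follows that
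\begin{equation}\label{wrong}
\operatorname{sign}\big(\hat c(x)^\top(v-w)\big)\ne\operatorname{sign}f(x)\quad\Longrightarrow\quad\text{the regret at $x$ is at least }\kappa|f(x)|.
\end{equation}

\paragraph{Step 2: three families.} Choose a smooth $\psi_0\ge0$, compactly supported in $(0,1)^k$, that is at least $2$ on the \emph{core} $[\frac13,\frac23]^k$ and has $1$ as a regular value. If $s\ge1$, put $\psi=\psi_0$. If $s<1$, define $\psi$ by $1-\psi=\operatorname{sign}(1-\psi_0)|1-\psi_0|^s$. In both cases, $\psi$ is a nonnegative $C^s$ function with the same support as $\psi_0$, it is at least $2$ on the core, and
\[
\vol\{x\in X:|1-\psi(x)|\le t\}\le Ct^{\max(1,1/s)}\le Ct^\alpha\qquad(t\le1).
\]
For a cube $Q=x_Q+[0,h]^k$, let $\psi_Q(x)=h^s\psi((x-x_Q)/h)$, and define its core by the same scaling. Sums $\sum_Qa_Q\psi_Q$ over cubes with disjoint interiors and $|a_Q|\le1$ have bounded $C^s$ norm. Let $\omega$ be the power of $2$ in $(h^{s\alpha}/2,h^{s\alpha}]$. For an interval $I$, let $X_I$ be the slab $\{x\in X:x_1\in I\}$.

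\smallskip\noindent\emph{Family A, for $s\alpha\le1$.} Here $\omega\ge h$. Take $\mu=\vol$, a dyadic interval $I$ of length $\omega$, and
\[
f=h^s+\operatorname{dist}(x_1,I)^s+\sum_Qa_Q\psi_Q.
\]
The sum runs over the dyadic cubes of side $h$. We allow $a_Q\in[0,1]$ for every $Q$, and also $a_Q=-1$ when $Q\subset X_I$.

For $h^s\le t\le1$, we have $\mu(|f|\le t)\le\omega+2t^{1/s}\le3t^\alpha$. For $t<h^s$, only the cubes with $a_Q=-1$ contribute, and they contribute at most $C\omega(t/h^s)^\alpha\le Ct^\alpha$. So \eqref{adm} holds. For $Q\subset X_I$, let $G_Q$ be the core of $Q$. On $G_Q$, we have $f\ge h^s$ if $a_Q=0$, and $f\le-h^s$ if $a_Q=-1$.

\smallskip\noindent\emph{Family B, for $s\alpha>1$.} Here $s>1\ge\alpha$ and $\omega=o(h)$. Put $\tau=\omega^{1/\alpha}\le\min(\omega,h^s)$. Let $\mu'$ be uniform on the union of the layers $\{x\in X:i\omega\le x_1\le i\omega+\tau\}$, $0\le i<1/\omega$. Set $\mu=\frac12(\vol+\mu')$, which equals $\vol$ when $\alpha=1$. A slab of width $t\le\tau$ has $\mu'$-mass at most $t\tau^{\alpha-1}\le t^\alpha$. A slab of width $t\in[\tau,1]$ has $\mu'$-mass at most $t+2\omega\le3t^\alpha$.

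Take a dyadic interval $I$ of length $h$ and a layer $\{p\le x_1\le p+\tau\}$ inside its middle third. With the sum again over all dyadic cubes of side $h$, set
\[
f=x_1-p+\sum_Qa_Q\psi_Q,\qquad a_Q\in[-1,1].
\]
The bumps have slope $O(h^{s-1})$, so $\partial_1f\ge\frac12$ for small $h$. On each line in the first coordinate direction, the set $\{|f|\le t\}$ is an interval of length at most $4t$. So \eqref{adm} holds. For $Q\subset X_I$, let $G_Q$ be the intersection of the core of $Q$ with the chosen layer. If $a_Q=\pm1$, then $a_Qf\ge h^s$ on $G_Q$.

\smallskip\noindent\emph{Family C, for $s\alpha=1<s$.} Let $F(t)=t^s\sin(\pi\log_2t)$ for $t>0$, and $F(t)=0$ otherwise. The bounds $|F^{(n)}(t)|\le Ct^{s-n}$ for $t>0$ and $n\le q+1$ show that $F\in C^s([-1,2])$. For each $i$ with $\sqrt h\le2^{-i}\le\frac12$, tile the slab $|x_1-2^{-i}|\le h/2$ by cubes of side $h$. For small $h$, these slabs are disjoint. Set
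\[
f=F(x_1)+\sum_Qa_Q\psi_Q,\qquad a_Q=\pm1.
\]
Let $\mu$ be $(1-h)\vol$ plus a total mass $h$ divided equally among the centers of the cubes. Let $G_Q$ consist of the center of $Q$, where $a_Qf\ge2h^s$. The atoms contribute to $\mu(|f|\le t)$ only if $t\ge h^s$, and then $h\le t^\alpha$.

For the Lebesgue part, consider $I_i=2^{-i}[2^{-1/2},2^{1/2}]$, $i\ge0$. For a small constant $\eta$, we have $|F'|\gtrsim2^{-i(s-1)}$ within distance $\eta2^{-i}$ of $2^{-i}$, and $|F|\gtrsim2^{-is}$ on the rest of $I_i$. Any bumps lie in the first zone. Their slope is $O(h^{s-1})$, which is negligible there because $2^{-i}\ge\sqrt h$. Thus $\partial_1f$ and $f$ obey the same two bounds. On each line in the first coordinate direction, the set $\{|f|\le t\}$ has length at most
\[
C\sum_{i\ge0}\min\big(2^{-i},t\,2^{i(s-1)}\big)\le Ct^{1/s}=Ct^\alpha.
\]
So \eqref{adm} holds.

\paragraph{Step 3: proof of part 1.} Use the family named after the relevant case, with any fixed $I$. It provides $N'\asymp N(h)$ disjoint sets $G_1,\dots,G_{N'}$ of total mass $\gtrsim h^{s\alpha}$. The restrictions of $\mu$ to these sets are translates of each other. For every $\sigma\in\{-1,1\}^{N'}$, the family contains a function $f_\sigma$ with $\sigma_if_\sigma\ge h^s$ on $G_i$ for all $i$. Choose $C_2$ so that $N'\ge64m$.

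Pick any $\hat c_\sigma\in\mathcal H$ for each $\sigma$. Draw a point from $\mu(\cdot\mid G_1)$, and let $x^{(i)}\in G_i$ be its translates. For fixed points, Sauer's lemma shows that the vector $(\operatorname{sign}(\hat c(x^{(i)})^\top(v-w)))_i$ takes at most $(eN'/m)^m\le e^{N'/12}$ values as $\hat c$ ranges over $\mathcal H$. By Hoeffding's inequality, an independent uniform $\sigma$ is within Hamming distance $N'/4$ of one of them with probability at most $e^{N'/12-N'/8}<\frac12$.

The expected fraction of the points $x^{(i)}$ at which $\hat c_\sigma$ has the wrong sign is therefore at least $\frac18$. By \eqref{wrong}, the regret of $\hat c_\sigma$ under $f_\sigma$, averaged over $\sigma$, is $\gtrsim h^sh^{s\alpha}$. Taking the infimum over each $\hat c_\sigma$ proves part 1.

\paragraph{Step 4: proof of part 2.} Use Family A if $s\alpha\le1$, and Family B otherwise. In both families, $\mu$ does not depend on $I$ or on the coefficients, so the map $M_\mu$ is fixed. Let $b$ be a vertex of the nonempty polytope
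\[
\Big\{b\in[-1,1]^{h^{-k}}:M_\mu\Big(\sum_Qb_Q\psi_Q\,(v-w)\Big)=0\Big\}.
\]
At most $m$ coordinates of $b$ lie in $(-1,1)$. Since $h^{-k}\ge2m$, we can choose $I$ so that at least half of the cubes in $X_I$ have $|b_Q|=1$. Call these cubes \emph{selected}.

In Family B, take the two coefficient vectors $a^\pm=\pm b$. In Family A, take $a_Q^\pm=(-1\pm b_Q)/2$ on the selected cubes and $a_Q^\pm=(1\pm b_Q)/2$ on all others. These coefficients are allowed, and $a^+-a^-$ is a multiple of $b$. The rule therefore returns the same predictor for the two cost functions.

On each selected $G_Q$, the functions $f^+$ and $f^-$ have opposite signs and absolute value at least $h^s$. These sets have total mass $\gtrsim h^{s\alpha}$. By \eqref{wrong}, the two regrets have sum $\gtrsim h^{s(1+\alpha)}$. \qed

\begin{Remark}\label{needed}
Without Assumption \ref{fill}, ILO gains nothing in order. Take the functions of Family A with $I=[0,\frac12]$. Divide a mass $h^{s\alpha}$ equally among the centers of the cubes in $X_I$, and put the remaining mass at $(1,\dots,1)$. The margin condition holds, and Step 3 applies with $N'=h^{-k}/2$.
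\end{Remark}

\subsection{Proof of Theorem \ref{gen}}\label{pgen}
Write $P_n$ for the empirical mean and $V_n$ for the sample variance. We use the following consequence of Theorem 6 of \citet{MP}. Suppose that a class of $[0,1]$-valued functions has at most $M$ distinct restrictions to any $2n$ points, where $n\ge16$. Then, with probability at least $1-\delta$, every $g$ in the class satisfies
\[
Pg-P_ng\le\sqrt{\frac{18V_n(g)\log(10M/\delta)}n}+\frac{15\log(10M/\delta)}{n-1}.
\]

Let $m=\dim\mathcal H_h$ and $\epsilon=m\log n/n$. We may assume that $\epsilon\le1$, since the regret is bounded. For $\hat c\in\mathcal H_h$, put
\[
\xi(x,y)=\frac{y^\top(w(\hat c(x))-w(c(x)))}{\operatorname{diam}W}\in[-1,1].
\]
On $2n$ points, the decisions are determined by the signs of at most $Cn$ linear forms in $m$ variables. There are therefore at most $(Cn)^m$ restrictions. Apply the cited bound to the functions $(1\pm\xi)/2$ and $1-\xi^2$. With probability at least $1-1/n$, both $|P\xi-P_n\xi|$ and $P_n\xi^2-P\xi^2$ are at most $C(\sqrt{\epsilon P_n\xi^2}+\epsilon)$ for all $\xi$. The second bound gives $P_n\xi^2\le2P\xi^2+C\epsilon$.

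For each $t>0$, Assumption \ref{margin} gives
\[
P\xi^2\le\mu\big(w(\hat c)\ne w(c)\big)\le At^\alpha+CP\xi/t.
\]
Optimizing over $t$ yields $P\xi^2\le C(P\xi)^{\alpha/(1+\alpha)}$. Young's inequality now shows that
\[
|P\xi-P_n\xi|\le\tfrac12P\xi+C\epsilon^{\frac{1+\alpha}{2+\alpha}}\qquad\text{for all }\xi.
\]
Let $\hat\xi$ correspond to $\hat c_n$, and let $\xi_0$ correspond to the predictor of Theorem \ref{upper}. Since $P_n\hat\xi\le P_n\xi_0$, we obtain
\[
P\hat\xi\le3P\xi_0+C\epsilon^{\frac{1+\alpha}{2+\alpha}}.
\]
The bounds $P\xi_0\le Ch^{s(1+\alpha)}$ and $m\le CN(h)$ complete the proof. \qed

\end{document}
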